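\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ctwo}{\ensuremath{\mathcal{C}^2}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}

\title{Kurdyka--{\L}ojasiewicz inequalities and local convergence of a sequential quadratic programming method for subanalytic two-stage stochastic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local rates of sequential quadratic programming (SQP) for upper-\Ctwo{} objectives are governed by a Kurdyka--{\L}ojasiewicz (KL) exponent. We study how this exponent depends on the scenario distribution of a two-stage program with globally subanalytic data. For badly chosen scenarios it can tend to one arbitrarily fast as their number $N$ grows. We prove that every model nevertheless has one exponent, less than one, that is valid for all $N$ and almost every sample. It is also valid for arbitrary scenarios with almost every choice of weights. The constants may depend on the instance. For an expectation with a subanalytic density, there may be no exponent at all. In that case we prove a KL inequality with $n-1$ nested logarithms, where $n$ is the number of first-stage variables.

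We apply these inequalities to the line search SQP method of Wang and Petra, assuming bounded iterates, bounded multipliers, and bounded, uniformly positive definite matrices. The iterates converge to a KKT point. The error is $O(k^{-a})$, with $a>0$ independent of $N$, for almost every sample, and $O((\log^{[n-1]}k)^{-a})$, for some $a>0$, for the expectation. The number of logarithms is optimal for every $n\ge2$, already for linear second-stage programs whose costs are polynomial in the first-stage variables and three uniform random variables. A power rate is recovered at strict local minimizers and for convex problems.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study two-stage optimization problems
\begin{equation}\label{eq:nlp}
\begin{aligned}
&\underset{x\in\R^n}{\text{minimize}} && f(x)\\
&\text{subject to} && c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge0,\ i\in\mathcal I,
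\end{aligned}
\end{equation}
with finitely many smooth constraints. The objective is built from a recourse function
\[
Q(x,\xi)=\min_{y\in Y(\xi)}p(x,y,\xi),\qquad \xi\in\Xi\subset\R^m,
\]
where the first-stage cost is included in $p$. It is either a sum over $N$ scenarios,
\begin{equation}\label{eq:sum}
f(x)=\sum_{j=1}^N\omega_jQ(x,\xi^j),\qquad \omega_j>0,
\end{equation}
or an expectation with respect to a density,
\begin{equation}\label{eq:exp}
f(x)=\int_\Xi Q(x,\xi)\pi(\xi)\,d\xi.
\end{equation}
When $Y(\xi)$ is compact and $p$ is smooth, $Q(\cdot,\xi)$ is upper-\Ctwo{} \cite[Chapter~10]{RW}. An important instance of \eqref{eq:sum} is the regularized security-constrained optimal power flow problem, with one term per contingency \cite{WP1,WP}.

Wang and Petra \cite{WP} proposed a line search SQP method for \eqref{eq:nlp}. They proved convergence of its iterates when a potential function has the KL property and the quadratic term is large enough to force full steps. They also showed that subanalytic data give a KL exponent less than one. The use of the KL property for SQP goes back to Bolte and Pauwels \cite{BP}. More recent results cover a related SQP method without full steps \cite{MSZZ} and descent methods for upper-\Ctwo{} functions on manifolds \cite{KL26}.

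The rate in such analyses is determined by the exponent, and the available estimates say little about two-stage problems. For a polynomial of degree $d$ in $\nu$ variables, the exponent is at most $1-1/(d(3d-3)^{\nu-1})$ \cite{DK}. The number of variables in the extensive form of \eqref{eq:sum} is proportional to $N$, so bounds of this type deteriorate exponentially with $N$. Generic linear perturbations remove degeneracy at local minimizers \cite{DIL}, but sampling need not do so, as $Q(x,\xi)=\xi x^4$ shows. The expectation \eqref{eq:exp} is in general not subanalytic. It is definable in a larger o-minimal structure \cite{CLR,CM}, a fact used for stochastic subgradient methods in \cite{BLP}. This yields some KL inequality \cite{Kur,BDLS}, involving an unspecified number of nested logarithms \cite{DM94}.

We prove the following for globally subanalytic $Q$, $c_i$ and $\pi$, under the regularity conditions of Assumption~\ref{as:data}. The statements about iterates concern runs with bounded iterates and multipliers and with bounded, uniformly positive definite matrices. Full steps are not required.
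\begin{enumerate}
\item \emph{The exponent does not deteriorate under sampling.} Each model has an $a>0$ such that, for every $N$ and almost every sample, the KL inequality holds with exponent $1-a$ and $\norm{x_k-\bar x}=O(k^{-a})$. The same holds for arbitrary scenarios and almost all weights (Theorems~\ref{thm:KLsum} and~\ref{thm:ratesum}). The constants may depend on the instance. On the exceptional set, the exponent can tend to one arbitrarily fast in $N$ (Proposition~\ref{prop:bad}).
\item \emph{For expectations, $n-1$ logarithms suffice.} With $\log^{[h]}$ denoting the $h$-fold logarithm, we have $\norm{x_k-\bar x}=O((\log^{[n-1]}k)^{-a})$ for some $a>0$ (Theorems~\ref{thm:KLexp} and~\ref{thm:rateexp}). The number of logarithms does not depend on the dimensions of $y$ and $\xi$.
\item \emph{All $n-1$ logarithms are needed.} For each $n\ge2$ there is a problem with linear second stage and uniformly distributed $\xi$ on which the error has exact order $1/\log^{[n-1]}k$, from an open set of starting points (Theorem~\ref{thm:sharp}). Thus the existence of an exponent does not extend from finite sums to expectations.
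\item \emph{An expectation does have an exponent} at every strict local minimizer, and at the optimal value of a convex problem (Theorem~\ref{thm:KLpower}).
\end{enumerate}
We are not aware of earlier versions of these inequalities, even for smooth unconstrained problems.

Several known ideas enter the proofs. We examine a curve of least slope, as in \cite{Kur}, and project subgradients onto strata, as in \cite{BDLS}. For finite sums, we combine Carath\'eodory's theorem with a generic estimate of the type behind Thom's $w_f$ condition \cite{KP} and a quantitative Sard argument in the spirit of \cite{Yom}. For expectations, we compare a dimension count with the valuation inequality, a device of Wilkie \cite{Wil}, and count orders of growth as in \cite{Ros}. That logarithms can produce exponential behavior in several variables was observed by Kaiser \cite{Kai}.

Section~\ref{sec:back} collects the background. Section~\ref{sec:alg} recalls the algorithm and derives its descent estimates. The KL inequalities are proved in Section~\ref{sec:KL} and converted into rates in Section~\ref{sec:local}. Section~\ref{sec:ex} contains the examples.

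\section{Background and notations}\label{sec:back}

The norm $\norm{\cdot}$ is Euclidean. The letters $\kappa$ and $C$ denote positive constants that may change from line to line, and $A\asymp B$ means $\kappa B\le A\le CB$. We set $\log^{[0]}t=t$ and $\log^{[h+1]}t=\log(\log^{[h]}t)$.

A function $f$ on an open set is upper-\Ctwo{} if, near each point, $f-\frac\rho2\norm{\cdot}^2$ is concave for some $\rho$ \cite[Theorem~10.33]{RW}. It is then locally Lipschitz. Its Clarke subdifferential $\bar\partial f$ is locally bounded, has closed graph, and is additive on sums of such functions. On each compact convex subset of the domain there is $\rho$ with
\begin{equation}\label{eq:upper}
f(x')\le f(x)+g^T(x'-x)+\tfrac\rho2\norm{x'-x}^2,\qquad g\in\bar\partial f(x).
\end{equation}
Equality holds at $x'=x$. Hence, whenever a path $x(\cdot)$ and $f\circ x$ are both differentiable at $s$,
\begin{equation}\label{eq:chain}
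(f\circ x)'(s)=g^Tx'(s)\qquad\text{for every }g\in\bar\partial f(x(s)).
\end{equation}

Throughout, \emph{subanalytic} means globally subanalytic, that is, definable in the structure $\R_{\rm an}$. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. Uniform and truncated normal densities on boxes belong to it, but the normal density on $\R^m$ does not. \emph{Definable} means definable in the larger structure $\R_{\rm an,exp}$.

Both structures are o-minimal \cite{DMM,DM94}, and we use the standard consequences listed in \cite{DM96}. Each class is closed under first-order definitions and admits choice functions. Sets split into finitely many $C^1$ cells on which given functions are $C^1$, with a uniform bound on the number of cells in a family. In the subanalytic case the cells and functions can be taken analytic. Whitney stratifications exist, the frontier of a set has smaller dimension than the set, and a set with empty interior has measure zero.

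A \emph{curve} is a definable map on an interval $(0,\varepsilon)$. Statements about curves are meant for all small $s>0$, and $z(0)$ denotes the limit of $z(s)$. A scalar curve is $C^1$ and monotone. L'H\^opital's rule therefore gives the following facts for scalar curves $h$ and $\varphi>0$ with $\varphi(0)=0$:
\begin{equation}\label{eq:hop}
h=O(\varphi)\Rightarrow h'=O(\varphi'),\qquad h=o(s)\Rightarrow h'\to0,\qquad h=O(1)\Rightarrow sh'\to0.
\end{equation}

We need three further published results.

\begin{proposition}[Puiseux expansions with parameters \cite{DM96,Paw}]\label{prop:puiseux}
Let $h(u,s)$ be a subanalytic function defined for $u\in U$ and $0<s<\varepsilon(u)$.
\begin{enumerate}
\item[(i)] There is a finite set of rational numbers such that, for each $u$, either $h(u,s)=0$ for small $s$, or $h(u,s)/s^\alpha$ has a finite nonzero limit for some $\alpha$ in that set.
\item[(ii)] Suppose that $U$ has interior points and each $h(u,\cdot)$ is bounded. Then there are an open ball $U'\subset U$, an integer $q\ge1$ and $\varepsilon>0$ such that $h(u,t^q)$ extends analytically from $U'\times(0,\varepsilon)$ to $U'\times(-\varepsilon,\varepsilon)$.
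\end{enumerate}
\end{proposition}

After shrinking $U'$ and $\varepsilon$, the extension in (ii) is either zero or a power of $t$ times a nonvanishing analytic function.

\begin{proposition}[Integration \cite{CLR,CM}]\label{prop:int}
If $h(x,\xi)$ is subanalytic and integrable in $\xi$ for every $x$, then $\int h(x,\xi)\,d\xi$ is a polynomial in finitely many subanalytic functions of $x$ and logarithms of positive subanalytic functions of $x$.
\end{proposition}

For a curve $z$, let $K(z)$ be the field of germs at $0^+$ of the form $h(z(s))$, with $h$ subanalytic. The logarithms of the positive elements of $K(z)$, taken modulo bounded germs, form a vector space $\Gamma(z)$ over $\mathbb Q$.

\begin{proposition}[Valuation inequality \cite{DMM,Dri}]\label{prop:val}
If a curve $z$ lies in a subanalytic set of dimension $d$, then $\dim_{\mathbb Q}\Gamma(z)\le d$.
\end{proposition}

\section{Nonsmooth SQP algorithm}\label{sec:alg}

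The following assumption is in force in Sections~\ref{sec:alg}--\ref{sec:local}.

\begin{assumption}\label{as:data}
The set $O\subset\R^n$ is an open ball, $D\subset O$ is a closed ball, and $\Xi\subset\R^m$ is open and subanalytic. The functions $c_i:O\to\R$ are subanalytic and have Lipschitz gradients. The function $Q:O\times\Xi\to\R$ is subanalytic, and each $Q(\cdot,\xi)$ is upper-\Ctwo. In the case \eqref{eq:exp}, the density $\pi$ is subanalytic, the integrand is integrable for every $x\in O$, and $f$ is upper-\Ctwo{} on $O$.
\end{assumption}

The last condition is automatic if $Q(\cdot,\xi)-\frac\rho2\norm{\cdot}^2$ is concave for some $\rho$ independent of $\xi$.

\subsection{Algorithm description}

Let $\nabla c$ be the matrix with columns $\nabla c_i$, and let $[t]^-=\max\{0,-t\}$. The constraint violation and the merit function are
\[
v(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}[c_i(x)]^-,\qquad \phi(x,\theta)=f(x)+\theta v(x).
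\]
Let $v_k(d)$ be the convex function obtained from $v$ by replacing each $c_i(x)$ with $c_i(x_k)+\nabla c_i(x_k)^Td$. We state the method of \cite{WP} with its slack variables eliminated and its stopping test omitted.

\begin{algorithm}\label{alg}
Choose $x_0$, $\theta_0>0$, $\gamma>0$ and $\eta,\tau\in(0,1)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $g_k\in\bar\partial f(x_k)$ and a symmetric positive definite matrix $B_k$.
\item Compute the minimizer $d_k$ of $g_k^Td+\frac12d^TB_kd+\theta_kv_k(d)$ and a multiplier $\lambda^{k+1}$.
\item Let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ with
\begin{equation}\label{eq:ls}
\phi(x_k,\theta_k)-\phi(x_k+\alpha d_k,\theta_k)\ge\tfrac12\eta\alpha\,d_k^TB_kd_k.
\end{equation}
\item Set $x_{k+1}=x_k+\alpha_kd_k$ and $\theta_{k+1}=\max\{\theta_k,\norm{\lambda^{k+1}}_\infty+\gamma\}$.
\end{enumerate}
\end{algorithm}

Put $\Lambda_\theta=\{\lambda:\norm\lambda_\infty\le\theta,\ \lambda_i\ge0\text{ for }i\in\mathcal I\}$. The optimality conditions of the subproblem give
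\begin{equation}\label{eq:qp}
g_k+B_kd_k=\nabla c(x_k)\lambda^{k+1}\in-\theta_k\partial v_k(d_k),\qquad \lambda^{k+1}\in\Lambda_{\theta_k}.
\end{equation}
If $\norm{\lambda^{k+1}}_\infty<\theta_k$, they also give
\begin{equation}\label{eq:comp}
v_k(d_k)=0,\qquad \lambda_i^{k+1}\bigl(c_i(x_k)+\nabla c_i(x_k)^Td_k\bigr)=0\quad\text{for all }i.
\end{equation}

\subsection{Global convergence analysis}

\begin{assumption}\label{as:run}
The points $x_k$ and $x_k+d_k$ lie in $D$, the multipliers $\lambda^k$ are bounded, and $bI\preceq B_k\preceq\bar bI$ for some $0<b\le\bar b$.
\end{assumption}

In \cite{WP}, boundedness of the multipliers is derived from a constraint qualification. It implies that $\theta_k$ increases to a finite limit $\bar\theta$. We write $\phi_k=\phi(x_k,\theta_k)$.

In place of a potential function, we work with the KKT residual
\begin{equation}\label{eq:res}
R_\theta(x)=\min_{g\in\bar\partial f(x),\ \lambda\in\Lambda_\theta}\bigl\{\norm{g-\nabla c(x)\lambda}+e(x,\lambda)\bigr\},
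\end{equation}
where
\[
e(x,\lambda)=\Bigl(v(x)+\sum_i|\lambda_ic_i(x)|\Bigr)^{1/2}.
\]
The residual is lower semicontinuous and satisfies $v\le R_\theta^2$. It vanishes exactly at the KKT points that have a multiplier in $\Lambda_\theta$.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{as:run}, the step sizes $\alpha_k$ are bounded away from zero. Moreover, there are numbers $\delta_k\ge0$ such that, for large $k$,
\begin{equation}\label{eq:descent}
\norm{x_{k+1}-x_k}+R_{\bar\theta}(x_k)\le C\delta_k,\qquad \phi_k-\phi_{k+1}\ge\kappa\delta_k^2.
\end{equation}
Consequently, $\phi_k$ converges to a limit $\bar f$, and every accumulation point of $\{x_k\}$ is a KKT point with objective value $\bar f$.
\end{lemma}

\begin{proof}
Define $\delta_k^2=\theta_k(v_k(0)-v_k(d_k))-g_k^Td_k$. By \eqref{eq:qp} and convexity, $\delta_k^2\ge d_k^TB_kd_k\ge b\norm{d_k}^2$. For $\alpha\in(0,1]$, the Lipschitz continuity of $\nabla c$ and the convexity of $v_k$ give
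\begin{equation}\label{eq:v}
v(x_k+\alpha d_k)\le(1-\alpha)v(x_k)+\alpha v_k(d_k)+C\alpha^2\norm{d_k}^2.
\end{equation}
Together with \eqref{eq:upper}, this yields a constant $C_1$ with
\begin{equation}\label{eq:pred}
\phi(x_k,\theta_k)-\phi(x_k+\alpha d_k,\theta_k)\ge\alpha\delta_k^2-C_1\alpha^2\norm{d_k}^2.
\end{equation}
Thus \eqref{eq:ls} holds once $\alpha\le b/(2C_1)$, so $\alpha_k$ is bounded away from zero. Let $A_k=\phi_k-\phi(x_{k+1},\theta_k)$. By \eqref{eq:ls}, $\alpha_k^2\norm{d_k}^2\le2A_k/(\eta b)$. Substitution in \eqref{eq:pred} gives $A_k\ge\kappa\delta_k^2$.

For large $k$, the multiplier $\lambda=\lambda^{k+1}$ satisfies $\norm\lambda_\infty\le\theta_{k+1}-\gamma\le\theta_k-\gamma/2$. Let $\nu_i$ be the $i$th term of $v(x_k)$. By \eqref{eq:qp} and \eqref{eq:comp},
\[
\delta_k^2=d_k^TB_kd_k+\sum_i\bigl(\lambda_ic_i(x_k)+\theta_k\nu_i\bigr).
\]
Since $\lambda_ic_i(x_k)\ge-|\lambda_i|\nu_i$, the $i$th summand is at least $\gamma\nu_i/2$. Hence $\nu_i$ and $|\lambda_ic_i(x_k)|$ are both $O(\delta_k^2)$. With \eqref{eq:qp}, this proves the first inequality in \eqref{eq:descent}.

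By \eqref{eq:v}, $v(x_{k+1})\le C\delta_k^2$. The second inequality follows because
\[
\phi_k-\phi_{k+1}=A_k-(\theta_{k+1}-\theta_k)v(x_{k+1})
\]
and $\theta_{k+1}-\theta_k\to0$. Finally, $\phi_k$ is bounded, so it converges and $\delta_k\to0$. Lower semicontinuity of $R_{\bar\theta}$ gives the last assertion.
\end{proof}

\section{Recourse functions and KL inequalities}\label{sec:KL}

For an integer $h\ge0$, a number $a\in(0,\frac12]$ and small $s>0$, set
\[
\varphi_{h,a}(s)=\bigl(\log^{[h]}\tfrac1s\bigr)^{-a},\qquad
\psi_{h,a}(s)=\frac1{\varphi_{h,a}'(s)}=\frac sa\,\bigl(\log^{[h]}\tfrac1s\bigr)^{a}\prod_{j=1}^h\log^{[j]}\tfrac1s.
\]
In particular, $\varphi_{0,a}(s)=s^a$. Near zero, the function $\psi=\psi_{h,a}$ is increasing and
\begin{equation}\label{eq:psi}
\kappa s\le\psi(s)\le C\sqrt s,\qquad \psi(s/2)\ge\kappa\psi(s).
\end{equation}

\begin{definition}\label{def:KL}
Given a set $A\subset D$, a level $\bar f\in\R$ and $\theta>0$, we say that $\mathrm{KL}(h,a)$ holds on $A$ if there are $\kappa,\varepsilon>0$ such that
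\[
R_\theta(x)\ge\kappa\,\psi_{h,a}\bigl(|f(x)-\bar f|\bigr)\qquad\text{whenever }x\in A,\quad 0<|f(x)-\bar f|<\varepsilon.
\]
\end{definition}

For a smooth unconstrained problem, $\mathrm{KL}(0,a)$ is the {\L}ojasiewicz gradient inequality with exponent $1-a$. The next lemma shows that the constraint terms are negligible along curves.

\begin{lemma}\label{lem:curve}
Let $x(s)\in D$ and $\lambda(s)\in\Lambda_\theta$ be curves.
\begin{enumerate}
\item[(i)] If $e(x,\lambda)^2=o(s)$, then $(\nabla c(x)\lambda)^Tx'\to0$.
\item[(ii)] Suppose that $|f(x(s))-\bar f|=s$ and $\norm{x(s)-x(0)}=O(\varphi_{h,a}(s))$. Let $\delta$ be a scalar curve with
\[
e(x,\lambda)\le\delta,\qquad |(g-\nabla c(x)\lambda)^Tx'|\le\delta\norm{x'}
\]
for some $g(s)\in\bar\partial f(x(s))$. Then $\delta\ge\kappa\psi_{h,a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $i$, and put $l=|\lambda_i|$ and $\chi=|c_i(x)|$. These curves are bounded and $l\chi=o(s)$. We must show that $l\chi'\to0$, and we use \eqref{eq:hop} in each of three cases. If $\chi(0)>0$, then $l=o(s)$ and $s\chi'\to0$. If $l(0)>0$, then $\chi=o(s)$ and $\chi'\to0$. Otherwise both curves are nondecreasing, and $0\le l\chi'\le(l\chi)'\to0$.

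(ii) If $\delta^2$ is not $o(s)$, then $\delta\ge\kappa\sqrt s$, and \eqref{eq:psi} applies. Otherwise \eqref{eq:chain} and (i) give $1=|g^Tx'|\le\delta\norm{x'}+o(1)$. By \eqref{eq:hop}, $\norm{x'}=O(1/\psi_{h,a})$.
\end{proof}

\subsection{Finitely many scenarios}\label{sec:KLsum}

We will show that, along a curve of least residual, the increments of the $N$ recourse functions generically form a bounded number of tight clusters. Each cluster can then be replaced by $n+2$ of its members.

No regularity of $Q$ in $\xi$ has been assumed, so we first construct a substitute for $\nabla_\xi Q$. Split $O\times\Xi$ into subanalytic $C^1$ cells, cylindrical over $\Xi$, on which $Q$ is $C^1$. Let $\Xi_0$ be the union of the open cells of $\Xi$. It is dense in $\Xi$, and every cell $S$ above $\Xi_0$ projects submersively to $\R^m$.

Let $(x,\xi)\in S$ and $g\in\bar\partial_xQ(x,\xi)$. By \eqref{eq:chain}, the linear form $d(Q|_S)(\dot x,\dot\xi)-g^T\dot x$ vanishes on the tangent vectors of $S$ with $\dot\xi=0$. Hence there is a unique $\zeta(x,\xi,g)\in\R^m$ with
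\begin{equation}\label{eq:zeta}
d(Q|_S)(\dot x,\dot\xi)=g^T\dot x+\zeta(x,\xi,g)^T\dot\xi
\end{equation}
for all tangent vectors of $S$. The map $\zeta$ is subanalytic.

\begin{lemma}\label{lem:cluster}
There is an integer $J\ge1$ with the following property. For $x,\bar x\in D$, $\delta\ge0$ and $M>0$, let $E$ be the set of $\xi\in\Xi_0$ such that $\norm\xi\le M$ and
\[
\norm{\zeta(x,\xi,g)-\zeta(\bar x,\xi,\bar g)}\le\delta\quad\text{for some }g\in\bar\partial_xQ(x,\xi),\ \bar g\in\bar\partial_xQ(\bar x,\xi).
\]
Then the image of $E$ under $\xi\mapsto Q(x,\xi)-Q(\bar x,\xi)$ is covered by $J$ intervals, each of length at most $2mM\delta$.
\end{lemma}

\begin{proof}
Choose a right inverse $t\mapsto\xi(t)\in E$ of this map, subanalytic jointly in $t$ and $(x,\bar x,\delta,M)$. The image splits into at most $J$ points and open intervals, with $J$ independent of $(x,\bar x,\delta,M)$, so that the following holds on each interval. The path $\xi(t)$ is $C^1$ with monotone coordinates, and each of $(x,\xi(t))$ and $(\bar x,\xi(t))$ stays in one cell.

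Differentiating $t=Q(x,\xi(t))-Q(\bar x,\xi(t))$ by \eqref{eq:zeta} gives $1\le\delta\norm{\xi'(t)}$. The path has length at most $2mM$ on each interval, which proves the claim.
\end{proof}

The next lemma treats $J$ clusters of $n+2$ scenarios each, with weights that may vary within a cluster. The index $i$ runs from $1$ to $J$, and $j,j'$ run from $1$ to $n+2$.

\begin{lemma}\label{lem:group}
There is a rational $a\in(0,\frac12]$, depending only on $Q$, $c$, $D$ and $J$, with the following property. Fix $\bar x\in D$, $\theta>0$, scenarios $\xi^{ij}\in\Xi$ and masses $m_i\ge0$. Put $q_{ij}(x)=Q(x,\xi^{ij})-Q(\bar x,\xi^{ij})$. Then there are $\kappa,\varepsilon>0$ such that
\begin{equation}\label{eq:group}
\Bigl\lVert\sum_{i,j}w_{ij}g_{ij}-\nabla c(x)\lambda\Bigr\rVert+e(x,\lambda)+\max_{i,j,j'}|q_{ij}(x)-q_{ij'}(x)|\ge\kappa s^{1-a}
\end{equation}
whenever $x\in D$, $\lambda\in\Lambda_\theta$, $g_{ij}\in\bar\partial_xQ(x,\xi^{ij})$, $w_{ij}\ge0$, $\sum_jw_{ij}=m_i$, and $s=|\sum_{i,j}w_{ij}q_{ij}(x)|\in(0,\varepsilon)$.
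\end{lemma}

\begin{proof}
For given $s>0$, the admissible tuples $(x,\lambda,g,w)$ form a compact set. Let $\mu(s)$ be the smaller of $\sqrt s$ and the infimum of the left side of \eqref{eq:group} over this set. The function $\mu$ is subanalytic jointly in $s$ and the fixed parameters.

If $\mu^2$ is not $o(s)$, then $\mu\asymp\sqrt s$. Otherwise, choose subanalytic curves of minimizers. Differentiating the equation for $s$ by \eqref{eq:chain} gives
\[
1=\Bigl|\sum_{i,j}w_{ij}'q_{ij}(x)+\sum_{i,j}w_{ij}g_{ij}^Tx'\Bigr|.
\]
Since $\sum_jw_{ij}'=0$ for every $i$, the first sum is at most $\mu\norm{w'}_1$ in absolute value. Lemma~\ref{lem:curve}(i) now gives
\[
1\le\mu\bigl(\norm{w'}_1+\norm{x'}\bigr)+o(1).
\]
The curves $w$ and $x$ are bounded and subanalytic. By Proposition~\ref{prop:puiseux}(i) and \eqref{eq:hop}, their derivatives are $O(s^{\beta-1})$ for some $\beta>0$.

In both cases, $\mu\asymp s^\alpha$ for some $\alpha\in[\frac12,1)$. By Proposition~\ref{prop:puiseux}(i), only finitely many values of $\alpha$ occur as the parameters vary. Let $1-a$ be the largest.
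\end{proof}

\begin{theorem}\label{thm:KLsum}
Under Assumption~\ref{as:data}, there is $a\in(0,\frac12]$, depending only on $Q$, $c$ and $D$, with the following property. For every $N$, the objective \eqref{eq:sum} satisfies $\mathrm{KL}(0,a)$ on $D$, for all $\bar f$ and $\theta$, in each of these cases:
\begin{enumerate}
\item[(i)] $\omega\in(0,\infty)^N$ is arbitrary, and $(\xi^1,\dots,\xi^N)$ lies outside a subanalytic null subset of $\Xi^N$ depending on $\omega$;
\item[(ii)] $\xi^1,\dots,\xi^N\in\Xi$ are arbitrary, and $\omega$ lies outside a subanalytic null subset of $(0,\infty)^N$ depending on them.
\end{enumerate}
The constants $\kappa,\varepsilon$ in Definition~\ref{def:KL} may depend on the scenarios, the weights, $\bar f$ and $\theta$.
\end{theorem}

\begin{proof}
Take $J$ from Lemma~\ref{lem:cluster} and $a$ from Lemma~\ref{lem:group}. Let $u=(\xi^1,\dots,\xi^N)$ in case (i) and $u=\omega$ in case (ii). Since $a$ is rational, the set of $u$ for which $\mathrm{KL}(0,a)$ fails for some $\bar f$ and $\theta$ is subanalytic. Suppose that it has interior points.

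\emph{Step 1: a family of curves.} For each $u$ in this set, choose $\bar f(u)$ and $\theta(u)$ for which the inequality fails. By o-minimality, the sets $\{x\in D:|f(x)-\bar f|=s\}$ are nonempty for small $s$, and the minimum $\delta(u,s)$ of $R_\theta$ on them satisfies
\begin{equation}\label{eq:fail}
\delta(u,s)=o(s^{1-a}).
\end{equation}
Choose a minimizer $x(u,s)$. Choose also $\lambda(u,s)$ and $g_j(u,s)\in\bar\partial_xQ(x,\xi^j)$ such that $\lambda$ and $g=\sum_j\omega_jg_j$ attain the minimum in \eqref{eq:res}. All these choices can be made subanalytic.

Apply Proposition~\ref{prop:puiseux}(ii) to $\bar f$, $x$, $\lambda$, $g_j$, $Q(x,\xi^j)$ and $\chi_i=c_i(x)$. For $u$ in an open ball $U$, they become analytic in $(u,s^{1/q})$ up to and including $s=0$. By continuity in $x$ and closedness of the subdifferentials, the values at $s=0$ satisfy $f(x)=\bar f$ and $g_j\in\bar\partial_xQ(x,\xi^j)$, and their residual is $\delta(u,0)=0$.

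After shrinking $U$ and the range of $s$, each $\chi_i$ is zero or a power of $s$ times a nonvanishing analytic function of $(u,s^{1/q})$. We may therefore assume that, for all small $s\ge0$,
\begin{equation}\label{eq:generic}
\norm{\partial_ux}\le C,\qquad \norm{\partial_u\chi_i}\le C|\chi_i|,\qquad \sum_j\omega_jQ(x,\xi^j)=\bar f(u)\pm s,
\end{equation}
with a fixed sign. In case (i) we shrink further so that $U\subset\Xi_0^N$ and, for each $j$, the points $(x(u,s),\xi^j)$ with $s>0$ lie in one cell and those with $s=0$ lie in one cell.

\emph{Step 2: the increments form at most $J$ clusters.} By \eqref{eq:generic} and the definition of the residual,
\begin{equation}\label{eq:small}
g^T\partial_ux=(g-\nabla c(x)\lambda)^T\partial_ux+\sum_i\lambda_i\partial_u\chi_i=O(\delta+\delta^2)=O(\delta).
\end{equation}
In particular, this expression vanishes at $s=0$. Fix $u\in U$, and write $\bar x=x(u,0)$ and $q_j(s)=Q(x(u,s),\xi^j)-Q(\bar x,\xi^j)$.

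In case (i), differentiate the last equation of \eqref{eq:generic} with respect to $\xi^j$. Using \eqref{eq:zeta} and \eqref{eq:small}, we obtain
\[
\omega_j\,\zeta(x,\xi^j,g_j)=\nabla_{\xi^j}\bar f+O(\delta).
\]
The first term on the right does not depend on $s$. Subtracting the same identity at $s=0$ shows that all $N$ scenarios belong to the set $E$ of Lemma~\ref{lem:cluster}, with $C\delta$ in place of $\delta$ and any $M>\max_j\norm{\xi^j}$.

In case (ii), differentiation with respect to $\omega_j$, using \eqref{eq:chain}, gives $Q(x,\xi^j)=\partial_{\omega_j}\bar f+O(\delta)$. Hence $q_j(s)=O(\delta)$ for all $j$.

In both cases, $\{1,\dots,N\}$ splits, for each small $s$, into at most $J$ groups within which the numbers $q_j(s)$ differ by $O(\delta)$.

\emph{Step 3: reduction to a bounded number of scenarios.} In each group, apply Carath\'eodory's theorem to the vectors $(q_j,g_j)\in\R^{n+1}$. We obtain $n+2$ members, repetitions allowed, and nonnegative weights on them that have the same total mass and the same weighted sum as the original group. If necessary, add groups of mass zero, each consisting of copies of one scenario.

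There are finitely many possibilities for the partition and the selected members. One of them occurs along a sequence $s\to0$, and along that sequence all the parameters in Lemma~\ref{lem:group} are fixed. The weighted sum of the increments is $\pm s$, and the left side of \eqref{eq:group} is $O(\delta)$. Therefore $\delta\ge\kappa s^{1-a}$ along the sequence, contradicting \eqref{eq:fail}.
\end{proof}

Multiplying $\omega$ and $\theta$ by the same positive number changes $R_\theta$ by a bounded factor. The exceptional set in (ii) is therefore a cone, so the conclusion also holds for almost every probability vector.

\subsection{Continuous distributions}\label{sec:KLexp}

Call a function \emph{log-subanalytic} if it has the form $H(x,\log a_1(x),\dots,\log a_q(x))$, with $H$ and $a_j>0$ subanalytic. By Proposition~\ref{prop:int}, the expectation \eqref{eq:exp} is of this form. The number $q$ may be large. The next lemma shows that only $n$ limits the growth along a curve of minimizers.

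\begin{lemma}\label{lem:scale}
Let $A\subset\R^n$ be compact and subanalytic. Let $F,G:A\to\R$ be log-subanalytic, with $F$ continuous and $G$ lower semicontinuous. Suppose that $\{F=s\}$ is nonempty for small $s>0$, and let $x(s)$ be the lexicographically smallest minimizer of $G$ on it.
\begin{enumerate}
\item[(i)] There is $a\in(0,\frac12]$ such that $\norm{x(s)-x(0)}\le\varphi_{n-1,a}(s)$.
\item[(ii)] If $G(x(s))>0$, then $G(x(s))\ge u(x(s))$ for some positive subanalytic function $u$ on $\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The curve $x$ is bounded and nonconstant, so $r=\dim\Gamma(x)\ge1$. By Proposition~\ref{prop:val}, $r\le n$. Choose positive subanalytic functions $u_1,\dots,u_r$ on $\R^n$ whose logarithms along $x(s)$ form a basis of $\Gamma(x)$. Put
\[
L(x)=(\log u_1(x),\dots,\log u_r(x)),\qquad z(s)=\bigl(x(s),L(x(s))\bigr).
\]

\emph{Step 1: $r$ logarithms suffice.} Each argument of a logarithm in $F$ or $G$ is a product of rational powers of the $u_i$ and a subanalytic factor that stays in some interval $[1/M,M]$ along $x(s)$. Let $A'\subset A$ be the subanalytic set on which all these factors lie in $[1/M,M]$. The logarithm is subanalytic on this interval. Hence there are subanalytic $\widetilde F,\widetilde G$ with
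\[
F(x)=\widetilde F(x,L(x)),\qquad G(x)=\widetilde G(x,L(x))\qquad(x\in A').
\]
In particular, the germs $s$ and $G(x(s))$ belong to $K(z)$.

\emph{Step 2: $z$ lies in a subanalytic set of dimension at most $r+1$.} Let $W\subset A'\times\R^r$ be a subanalytic set of least dimension $d$ that contains $z(s)$ for small $s$. In any finite subanalytic partition of $W$, the curve eventually stays in one piece, and that piece has dimension $d$. We may thus assume that $W$ is a $C^1$ cell on which $\widetilde F$, $\widetilde G$ and the $u_i$ are $C^1$.

Writing the points of $W$ as $(x,\ell)$, and $x_i$ for the coordinates of $x$, define
\[
\Theta_0=(\ell-L(x),\widetilde F),\qquad \Theta_1=(\Theta_0,\widetilde G),\qquad \Theta_{i+1}=(\Theta_i,x_i)\quad(1\le i\le n).
\]
These maps need not be subanalytic, but their differentials are, because $d\log u_i=du_i/u_i$. After passing to an open subset of $W$ that still contains the curve, they all have constant rank. The map $\Theta_{n+1}$ is injective, so its rank is $d$.

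Suppose that $\operatorname{rank}\Theta_0<d$, and let $j$ be the first index with $\operatorname{rank}\Theta_j>\operatorname{rank}\Theta_0$. The fiber of $\Theta_0$ through $z(s)$ is a manifold. Its points have the form $(x,L(x))$ with $x\in A'$ and $F(x)=s$. The components appended before step $j$ are locally constant on this fiber, while the component appended at step $j$ has nonzero differential on it. Moving along the fiber therefore decreases $(G(x),x_1,\dots,x_n)$ lexicographically. This contradicts the choice of $x(s)$. Hence $d=\operatorname{rank}\Theta_0\le r+1$.

\emph{Step 3: counting orders of growth.} Let $V$ be the rational span of the germs $\log u_i(x(s))$. Its nonzero elements tend to $\pm\infty$. Germs of different orders of growth are linearly independent. Thus there are positive $\sigma_1,\dots,\sigma_h\in V$, with $h\le r$ and $\sigma_j=o(\sigma_{j+1})$, such that every nonzero $\sigma\in V$ satisfies $|\sigma|\asymp\sigma_j$ for some $j$.

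We have $V\subset K(z)$. The germ $\log\sigma_1$ is unbounded and is $o(\sigma_1)$, so its class lies in $\Gamma(z)\setminus\Gamma(x)$. By Step~2 and Proposition~\ref{prop:val}, $\dim\Gamma(z)\le r+1$. It follows that every positive $\beta\in K(z)$ satisfies
\begin{equation}\label{eq:span}
\log\beta=\sigma+q\log\sigma_1+O(1)\qquad\text{for some }\sigma\in V,\ q\in\mathbb Q.
\end{equation}
In particular, $\log\beta=O(\sigma_h)$. Since $e^{\sigma_h}$ is a product of rational powers of the $u_i(x(s))$, the choice $\beta=G(x(s))$ proves (ii).

Next take $\beta=\sigma_j$ with $j\ge2$. The element $\sigma$ in \eqref{eq:span} is then $o(\sigma_j)$, so $\log\sigma_j=O(\sigma_{j-1})$. The choice $\beta=s$ gives $\log(1/s)=O(\sigma_h)$. Taking logarithms repeatedly, we obtain
\[
\log^{[n]}(1/s)\le\log^{[h]}(1/s)=O(\sigma_1).
\]
Finally, $t=\norm{x(s)-x(0)}$ is a positive element of $K(x)$ that tends to zero. Hence $\log(1/t)\ge\kappa\sigma_1\ge a\log^{[n]}(1/s)$ for some $a\in(0,\frac12]$. This is (i).
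\end{proof}

\begin{theorem}\label{thm:KLexp}
Let Assumption~\ref{as:data} hold, with $f$ given by \eqref{eq:exp}. For every $\bar f$ and $\theta$, there is $a\in(0,\frac12]$ such that $\mathrm{KL}(n-1,a)$ holds on $D$.
\end{theorem}

\begin{proof}
Take a finite subanalytic Whitney stratification of $D$ such that the subanalytic functions representing $f$ in Proposition~\ref{prop:int} are $C^1$ on each stratum. Let $P_x$ be the orthogonal projector onto the tangent space of the stratum through $x$. By \eqref{eq:chain}, for every $g\in\bar\partial f(x)$ the vector $P_xg$ is the gradient of $f$ along that stratum. It is therefore independent of $g$ and log-subanalytic in $x$. Consequently,
\[
G(x)=\min_{\lambda\in\Lambda_\theta}\bigl\{\norm{P_x(g-\nabla c(x)\lambda)}+e(x,\lambda)\bigr\}
\]
is log-subanalytic, and $G\le R_\theta$.

The function $G$ is lower semicontinuous. Indeed, from a sequence tending to $x$ we can extract a subsequence in one stratum along which the subgradients, the minimizing multipliers and the tangent spaces converge. The limiting subgradient belongs to $\bar\partial f(x)$. By Whitney's condition (a), the limiting space contains the range of $P_x$. So the limit of the values of $G$ is at least $G(x)$.

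Put $F=|f-\bar f|$. By o-minimality, the sets $\{F=s\}$ in $D$ are either all empty or all nonempty for small $s$. In the first case there is nothing to prove. In the second, let $x(s)$ and $a$ be given by Lemma~\ref{lem:scale}, and let $\lambda(s)$ be a curve of minimizing multipliers. The curve $x$ stays in one stratum, so $P_xx'=x'$. Lemma~\ref{lem:curve}(ii) applies with $\delta=G(x(s))$ and gives $G(x(s))\ge\kappa\psi_{n-1,a}(s)$. Since $x(s)$ minimizes $G$ on $\{F=s\}$, the theorem follows.
\end{proof}

Part (ii) of Lemma~\ref{lem:scale} leads to an error bound without logarithms.

\begin{lemma}\label{lem:holder}
Let $A\subset\R^n$ be compact and subanalytic, and let $G:A\to[0,\infty)$ be Lipschitz and log-subanalytic. Suppose that the zeros of $G$ lie in a nonempty closed subanalytic set $Z$. Then $G\ge\kappa\dist(\cdot,Z)^p$ on $A$ for some $p\ge2$.
\end{lemma}

\begin{proof}
We use induction on $\dim A$. The case of a finite set is clear. Put $F=\dist(\cdot,Z)$, and call a curve \emph{flat} if it is $o(s^p)$ for every $p$.

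The function $G$ is bounded away from zero on each set $\{F\ge\varepsilon\}$. So, if the assertion fails, the sets $\{F=s\}$ are nonempty for small $s$, and $G(x(s))$ is positive and flat along the curve of Lemma~\ref{lem:scale}. Hence $u(x(s))$ is flat for some positive subanalytic function $u$.

Let $A'$ be the closure of the set of discontinuities of $u|_A$. It is compact and subanalytic, with $\dim A'<\dim A$. It is nonempty because $u(x(s))\to0$. The minimum of $u$ on $\{x\in A:\dist(x,A')\ge t\}$ is positive and subanalytic in $t$. By Proposition~\ref{prop:puiseux}(i), it is bounded below by a power of $t$. Therefore $\dist(x(s),A')$ is flat.

Let $\hat x(s)$ be a nearest point of $A'$. Since $F$ and $G$ are Lipschitz, $F(\hat x(s))\ge s/2$ and $G(\hat x(s))$ is flat. This contradicts the induction hypothesis on $A'$.
\end{proof}

\begin{theorem}\label{thm:KLpower}
Let Assumption~\ref{as:data} hold, with $f$ given by \eqref{eq:exp}. Let $\bar x\in D$ be a KKT point and $\bar f=f(\bar x)$. Suppose that one of the following holds:
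\begin{enumerate}
\item[(i)] $\bar x$ is a strict local minimizer of \eqref{eq:nlp};
\item[(ii)] $f$ is convex, $c_i$ is affine for $i\in\mathcal E$, and $c_i$ is concave for $i\in\mathcal I$.
\end{enumerate}
Then there is $a\in(0,\frac12]$ such that $\mathrm{KL}(0,a)$ holds on a neighborhood of $\bar x$ in $D$, for every $\theta$.
\end{theorem}

\begin{proof}
The function $G=|f-\bar f|+v$ is Lipschitz and log-subanalytic on $D$.

(i) Let $A$ be the intersection of $D$ with a small closed ball around $\bar x$. Then $\bar x$ is the only zero of $G$ in $A$, so Lemma~\ref{lem:holder} gives $\norm{x-\bar x}\le CG(x)^{1/p}$ on $A$. We may assume that the sets $\{x\in A:|f(x)-\bar f|=s\}$ are nonempty for small $s$. Let $x(s)$ be a curve of minimizers of $R_\theta$ on them, with value $\delta(s)$.

If $\delta^2$ is not $o(s)$, then $\delta\ge\kappa\sqrt s\ge\kappa s^{1-1/p}$. Otherwise $G(x(s))\le2s$, so $\norm{x(s)-\bar x}=O(s^{1/p})$. Lemma~\ref{lem:curve}(ii) then gives the assertion with $a=1/p$.

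(ii) The zero set $Z$ of $G$ in $D$ consists of the optimal solutions in $D$, so it is convex. We claim that it is subanalytic. Let $E$ be its affine hull. Split the feasible part of $E\cap D$ into subanalytic analytic cells on which $f$ is analytic, which is possible by Proposition~\ref{prop:int}. If a cell of dimension $\dim E$ meets the relative interior of $Z$, then $f-\bar f$ vanishes on an open subset of the cell, and hence on all of it. The union of these cells is a dense subset of $Z$, which proves the claim.

Lemma~\ref{lem:holder} now gives $\dist(x,Z)\le CG(x)^{1/p}$ on $D$. We pass to the KL inequality by the convexity argument of \cite{BNPS}. Let $\delta=R_\theta(x)$ be attained at $(g,\lambda)$, and put $s=|f(x)-\bar f|$. Since $f-\lambda^Tc$ is convex and $\lambda^Tc\ge0$ on $Z$,
\[
f(x)-\bar f\le\delta^2+\delta\dist(x,Z).
\]
A multiplier $\bar\lambda$ at $\bar x$ gives $f(x)-\bar f\ge\bar\lambda^Tc(x)\ge-C\delta^2$. Thus $s\le C\delta^2+C\delta(s+\delta^2)^{1/p}$, which implies $\delta\ge\kappa s^{1-1/p}$ for $s\le1$.
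\end{proof}

\section{Local convergence analysis}\label{sec:local}

The passage from an inequality to a rate follows the usual pattern \cite{AB}.

\begin{lemma}\label{lem:rate}
Let Assumption~\ref{as:run} hold. Suppose that $\mathrm{KL}(h,a)$ holds, with $\bar f=\lim\phi_k$ and $\theta=\bar\theta$, on a set containing $x_k$ for all large $k$. Then $\sum_k\norm{x_{k+1}-x_k}<\infty$, the iterates converge to a KKT point $\bar x$, and
\[
\norm{x_k-\bar x}=O\bigl((\log^{[h]}k)^{-a}\bigr).
\]
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_{h,a}$, $\psi=\psi_{h,a}$ and $r_k=\phi_k-\bar f$, and let $k$ be large. If $r_k=0$, then the iterates are constant from that index on, by \eqref{eq:descent}. We therefore assume $r_k>0$.

We claim that $\delta_k\ge\kappa\psi(r_k)$. If $\theta_kv(x_k)\ge r_k/2$, then $\delta_k\ge\kappa\sqrt{r_k}$. Otherwise $f(x_k)-\bar f\in[r_k/2,r_k]$, and $\delta_k\ge\kappa R_{\bar\theta}(x_k)\ge\kappa\psi(r_k/2)$. In both cases the claim follows from \eqref{eq:psi}.

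By concavity of $\varphi$ and \eqref{eq:descent},
\[
\varphi(r_k)-\varphi(r_{k+1})\ge\frac{r_k-r_{k+1}}{\psi(r_k)}\ge\kappa\delta_k\ge\kappa\norm{x_{k+1}-x_k}.
\]
Summation gives finite length and $\norm{x_k-\bar x}\le C\varphi(r_k)$. Moreover, $r_k-r_{k+1}\ge\kappa\psi(r_k)^2\ge\kappa r_k^2$, so $r_k=O(1/k)$. This proves the rate. The limit is a KKT point by Lemma~\ref{lem:descent}.
\end{proof}

\subsection{Local convergence with finitely many scenarios}

\begin{theorem}\label{thm:ratesum}
Under Assumption~\ref{as:data}, there is $a>0$, depending only on $Q$, $c$ and $D$, with the following property. For every $N$ and every objective \eqref{eq:sum} covered by case (i) or (ii) of Theorem~\ref{thm:KLsum}, each run of Algorithm~\ref{alg} that satisfies Assumption~\ref{as:run} converges to a KKT point $\bar x$, and
\[
\norm{x_k-\bar x}=O(k^{-a}).
\]
The implied constant depends on the instance and the run. In particular, if the scenarios are drawn independently from any density on $\Xi$ and $\omega_j=1/N$, then the conclusion holds almost surely for all $N$ simultaneously.
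\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:KLsum} with Lemma~\ref{lem:rate}. For the last assertion, the exceptional events have probability zero and there are countably many of them.
\end{proof}

\subsection{Local convergence with a continuous distribution}

\begin{theorem}\label{thm:rateexp}
Let Assumptions~\ref{as:data} and~\ref{as:run} hold, with $f$ given by \eqref{eq:exp}. Then the iterates of Algorithm~\ref{alg} converge to a KKT point $\bar x$, and
\[
\norm{x_k-\bar x}=O\bigl((\log^{[n-1]}k)^{-a}\bigr)
\]
for some $a>0$. If $\bar x$ is a strict local minimizer, or if the problem is convex as in Theorem~\ref{thm:KLpower}(ii), then $\norm{x_k-\bar x}=O(k^{-a})$ for some $a>0$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:KLexp} and Lemma~\ref{lem:rate}. The iterates eventually stay in any given neighborhood of $\bar x$, so the second follows from Theorem~\ref{thm:KLpower} and the same lemma.
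\end{proof}

\section{Examples}\label{sec:ex}

In this section, subscripts on $x$ and $\xi$ denote coordinates, and the iterates are written $x^{(k)}$. We first show that the exceptional sets in Theorem~\ref{thm:KLsum} cannot be omitted.

\begin{proposition}\label{prop:bad}
Let $2\le m_1<m_2<\cdots$ be any even integers. There is an unconstrained model satisfying Assumption~\ref{as:data}, with $n=1$, that has the following property. For every $N$, there are $N$ equally weighted scenarios for which $\mathrm{KL}(0,a)$ fails at the level $0$ whenever $a>1/m_N$.
\end{proposition}

\begin{proof}
Let $O=(-\frac12,\frac12)$, $D=[-\frac14,\frac14]$, $\Xi=(-1,1)^2$, and
\[
Q(x,\xi)=\xi_1\sum_{l\ge1}\xi_2^{\,l-1}x^{m_l}.
\]
The series is analytic near the closure of $O\times\Xi$, so Assumption~\ref{as:data} holds. Choose distinct second coordinates for the $N$ scenarios. Let their first coordinates be a small positive multiple of the coefficients of the divided difference at these nodes. This divided difference annihilates $\xi_2^{\,l-1}$ for $l<N$ and maps $\xi_2^{N-1}$ to $1$. Hence $f(x)=\kappa x^{m_N}+O(x^{m_N+2})$, and $|f'|\asymp f^{1-1/m_N}$ near $0$.
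\end{proof}

We turn to the number of logarithms in Theorems~\ref{thm:KLexp} and~\ref{thm:rateexp}. Let $n\ge2$, and let the constraints be $0\le x_i\le1$. Take $D$ to contain this box. Let $\xi$ be uniformly distributed on $(0,1)^3$, and put $z=\xi_1\xi_2\xi_3$. The second stage is the linear program in
\begin{equation}\label{eq:lp}
Q(x,\xi)=p_0(x)+\min_{y\in[0,1]^{n-1}}\ \sum_{i=1}^{n-1}w(x_i,\xi)\,(z-x_{i+1})\,y_i,
\end{equation}
where $p_0$ is a polynomial and
\[
w(t,\xi)=8(\xi_1^2\xi_2+\xi_2^2\xi_3+\xi_3^2\xi_1)+z^2\bigl((24t+14t^2)\xi_3-24t^2\bigr).
\]
The costs are polynomial and $y,\xi$ are bounded, so Assumption~\ref{as:data} holds.

\begin{lemma}\label{lem:formula}
The polynomial $p_0$ can be chosen so that, on $(0,1]^n$, the expectation of \eqref{eq:lp} is
\begin{equation}\label{eq:tower}
f(x)=x_n^{4n}+\sum_{i=1}^{n-1}q_i(x)^2,\qquad q_i(x)=x_{i+1}^2(1+x_i\log x_{i+1}).
\end{equation}
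\end{lemma}

\begin{proof}
By the arithmetic--geometric mean inequality, the first term of $w$ is at least $24z$. Hence $w\ge0$ for $t\in[0,1]$, and the $i$th term in \eqref{eq:lp} contributes $-w(x_i,\xi)(x_{i+1}-z)_+$.

For $t\in[0,1]$, let $I_{ijl}(t)=\mathbb E[\xi_1^i\xi_2^j\xi_3^l(t-z)_+]$. Then $I_{ijl}''$ is the density of $z$ under the measure $\xi_1^i\xi_2^j\xi_3^l\,d\xi$. Its $\nu$th moment is $1/((\nu+i+1)(\nu+j+1)(\nu+l+1))$. Comparing moments gives
\[
I_{210}''=\tfrac12(1-t)^2,\qquad I_{222}''=\tfrac12t^2\log^2t,\qquad I_{223}''=-t^2\log t-t^2+t^3.
\]
Thus $I_{210}$ and its permutations are polynomials. Comparing second derivatives shows that, modulo polynomials,
\[
t^4\log t\equiv-12I_{223},\qquad t^4\log^2t\equiv24I_{222}-14I_{223}.
\]
With $t=x_{i+1}$, the expectation of the $i$th term is therefore, modulo polynomials in $x$,
\[
-(24x_i+14x_i^2)I_{223}+24x_i^2I_{222}\equiv2x_it^4\log t+x_i^2t^4\log^2t\equiv q_i(x)^2.
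\]
Choose $p_0$ to cancel the polynomial remainders and to add $x_n^{4n}$.
\end{proof}

By continuity, $f\ge0$ on the box and $f(0)=0$. So the origin is a global minimizer.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$, and consider the problem of Lemma~\ref{lem:formula}. Fix the parameters of Algorithm~\ref{alg} and $0<b\le\bar b$. There is a nonempty open set $T$, with the origin in its closure, such that every run with $x^{(0)}\in T$ and $bI\preceq B_k\preceq\bar bI$ satisfies Assumption~\ref{as:run} and
\[
\norm{x^{(k)}}\asymp\frac1{\log^{[n-1]}k}\qquad(k\to\infty).
\]
In particular, $\mathrm{KL}(h,a)$ fails near the origin for every $h<n-1$ and every $a$.
\end{theorem}

\begin{proof}
For small $\varepsilon>0$, define
\[
T=\bigl\{x\in(0,1)^n:\ f(x)<2x_n^{4n},\ f(x)<\varepsilon^{4n}\bigr\}.
\]
This open set contains the points with $q(x)=0$ and $x_n>0$ small, and these points tend to the origin with $x_n$.

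\emph{Step 1: estimates on $T$.} If $x\in T$, then $x_n<\varepsilon$ and $\norm{q(x)}<x_n^{2n}$. Whenever $x_{i+1}\ge x_n$, this gives $|1+x_i\log x_{i+1}|\le x_n^{2n-2}\le\frac12$. Downward induction on $i$ shows that, for small $\varepsilon$,
\begin{equation}\label{eq:tube}
\tfrac12\le x_i\log(1/x_{i+1})\le\tfrac32,\qquad x_n\le x_{n-1}\le\dots\le x_1,
\end{equation}
and that $x_1\to0$ uniformly on $T$ as $\varepsilon\to0$.

The Jacobian of $x\mapsto(q(x),x_n)$ has bounded entries and is triangular. Its determinant has absolute value $\prod_{i<n}x_{i+1}^2|\log x_{i+1}|\ge x_n^{2n-2}$. The chain rule therefore gives, with constants independent of $\varepsilon$,
\begin{equation}\label{eq:grad}
\kappa x_n^{2n-2}\bigl(\norm{q(x)}+x_n^{4n-1}\bigr)\le\norm{\nabla f(x)}\le Cx_n^{2n}.
\end{equation}

\emph{Step 2: the iterates stay in $T$.} Let $x\in T$ be an iterate. The vector $d=-B_k^{-1}\nabla f(x)$ has norm $O(x_n^{2n})$, so $x+d\in(0,1)^n$. Hence $d$ solves the subproblem, and the multiplier is zero. The next iterate $x^+$ satisfies $x_n^+=x_n(1+O(\varepsilon))$. By \eqref{eq:ls},
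\begin{equation}\label{eq:dec}
f(x)-f(x^+)\ge\kappa\norm{\nabla f(x)}\,\norm{x^+-x}.
\end{equation}
In particular, $f(x^+)<\varepsilon^{4n}$.

If $f(x)\le\frac32x_n^{4n}$, then $f(x^+)\le f(x)<2(x_n^+)^{4n}$. Otherwise $\norm{q(x)}^2>\frac12x_n^{4n}$, and \eqref{eq:grad} gives $\norm{\nabla f(x)}\ge\kappa x_n^{4n-2}$. In this case, by \eqref{eq:dec},
\[
f(x^+)-2(x_n^+)^{4n}\le f(x)-2x_n^{4n}-\bigl(\kappa x_n^{4n-2}-Cx_n^{4n-1}\bigr)\norm{x^+-x}<0
\]
for small $\varepsilon$. Thus $x^+\in T$. The whole run stays in $T$ and satisfies Assumption~\ref{as:run}.

\emph{Step 3: the rate.} Put $t_k=x_n^{(k)}$ and $f_k=f(x^{(k)})$, so that $t_k^{4n}\le f_k<2t_k^{4n}$. For small $\varepsilon$, we have $t_{k+1}\ge t_k-Ct_k^{2n}\ge t_k-t_k^2$. Hence $t_k\ge\kappa/k$.

The step sizes are bounded away from zero by Lemma~\ref{lem:descent}. So \eqref{eq:grad} and \eqref{eq:dec} give
\[
f_k-f_{k+1}\ge\kappa t_k^{12n-6}\ge\kappa f_k^3.
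\]
Therefore $f_k=O(k^{-1/2})$ and $t_k=O(k^{-1/(8n)})$. The two bounds show that $\log(1/t_k)\asymp\log k$. By \eqref{eq:tube}, $x_{n-j}^{(k)}\asymp1/\log^{[j]}k$ for $j=1,\dots,n-1$, and $\norm{x^{(k)}}\asymp x_1^{(k)}$. This proves the rate. The last assertion follows from Lemma~\ref{lem:rate}.
\end{proof}

Theorem~\ref{thm:ratesum} applies to the same model \eqref{eq:lp}. Almost surely, all of its sample average approximations share one power rate, while the limiting problem has none.

\section{Conclusions}

We have described how the KL inequality, and with it the local rate of line search SQP, depends on the distribution in a subanalytic two-stage program with upper-\Ctwo{} recourse. Outside a null set of scenarios or weights, one exponent serves for every number of scenarios. For a subanalytic density, $n-1$ nested logarithms are always sufficient and sometimes necessary, and they disappear at strict local minimizers and in convex problems.

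The proofs do not give numerical values of the exponents or control the constants as $N$ grows. The results for expectations do not cover densities outside the subanalytic class, such as the untruncated normal density.

\end{document}
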